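\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CL}{\mathcal{C}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\Rc}{R^c_{0,n}}

\begin{document}

\title{Optimal Causal Reconstruction on Abstract Alphabets: A Proof by Replacing the Last Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the formula of Stavrou, Charalambous and Kourtellaris for the optimal kernel of the causal rate distortion function. The alphabets are Polish, the rate is finite, a Lagrange multiplier is assumed to exist, and the optimum is stationary in a sense made precise here. The proof compares the optimum with one competitor, which differs from it only in the last letter. It uses no Gateaux derivative and no dynamic programming. Repeating the comparison gives the nonstationary formula with no differentiability hypothesis. An optimum is shown to exist when the reconstruction alphabet is compact and the distortion is continuous on it. Examples show that stationarity of the source and distortion alone does not imply the stationary formula.
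\end{abstract}

\section{INTRODUCTION}

In classical rate distortion theory, the optimal reconstruction kernel is an exponential tilt of its own output distribution \cite{blahut,csiszar}. For a source with memory, this kernel generally uses future source symbols. Forbidding such dependence leads to the nonanticipatory $\epsilon$-entropy of \cite{gp}, the sequential rate distortion function of \cite{tatikonda}, and the causal rate distortion function (CRDF) of \cite{sck}.

The main theorem of Stavrou, Charalambous and Kourtellaris \cite[Theorem IV.3]{sck} states that, under a stationarity assumption, the optimal causal kernel is a convolution of one-step tilts,
\begin{equation}\label{kernel}
\overrightarrow q^*_{0,n}(dy^n;x^n)=\bigotimes_{i=0}^n
\frac{e^{s\rho_i(x^i,y^i)}\nu_i^*(dy_i;y^{i-1})}{Z_i(x^i,y^{i-1})}.
\end{equation}
Here $\rho_i$ is the distortion at time $i$, $s\le0$ is the Lagrange multiplier, $\nu_i^*$ is the conditional distribution of $Y_i$ given $Y^{i-1}$, and
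\[
Z_i(x^i,y^{i-1})=\int_{\Y_i}e^{s\rho_i(x^i,y^i)}\nu_i^*(dy_i;y^{i-1}).
\]
The theorem also evaluates the CRDF, and asserts that the distortion constraint is active when the rate is positive.

The purpose of this paper is to prove that theorem by an elementary argument. We obtain the following.
\begin{itemize}
\item[1)] Existence of an optimum under the compactness and continuity conditions of \cite{sck} (Theorem~\ref{existence}).
\item[2)] All conclusions of \cite[Theorem IV.3]{sck} for a stationary optimum, whenever the rate is finite and the multiplier $s$ exists (Theorem~\ref{main}).
\item[3)] Under the same conditions on the rate and on $s$, the form of every optimum, stationary or not, and an exact criterion for (\ref{kernel}) (Theorem~\ref{general}).
\end{itemize}

\noindent{\bf The Meaning of Stationarity.}\\
The assumption in \cite{sck} is informal. It is used there to mean that the terms on the right of (\ref{kernel}) are identical, and later work describes it as time invariance of the optimal kernels \cite{sccl}. Assumption~\ref{stationarity} is a precise version. It covers identical optimal factors for a stationary source with single-letter distortion (Proposition~\ref{identical}). The assumption is restrictive and concerns the optimum itself. If only the source and distortion are stationary, (\ref{kernel}) is false in general (Section~\ref{sec:stat}), and Theorem~\ref{general} is the correct statement.

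\noindent{\bf Earlier Derivations.}\\
The argument outlined in \cite{sck} takes a Gateaux derivative of mutual information and introduces a second family of Lagrange multipliers; see \cite{csa} for a longer treatment. The nonstationary formula, which contains a backward recursion, is due to \cite{sck2}, where derivatives in $n+1$ directions are used. In \cite[Theorem 4.1]{sccl} it is stated under a Gateaux differentiability hypothesis, with a proof by dynamic programming indicated. Related recursions for finite alphabets appear in \cite{ssm,tss}. Closest in method is \cite[Lemma 6.2]{ep}, which uses the chain rule to verify a backward recursion for the projection of a fixed reference measure onto causal couplings.

Our ingredients are known. Freezing the output distribution is Blahut's device \cite{blahut}, and the tilt comes from the Gibbs variational principle. It is remarked in \cite[Section V]{sck2}, after the recursion has been obtained, that identical factors must have the form of the last one. The simplification is to identify the last factor directly, by one comparison (Lemma~\ref{last}). The stationary theorem then needs no recursion. All terms in the comparison are nonnegative, so unbounded distortions need no separate treatment.

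\section{PROBLEM FORMULATION}

The alphabets $\X_i,\Y_i$, $0\le i\le n$, are Polish spaces, with products $\X_{0,m},\Y_{0,m}$. The source $X^m=(X_0,\ldots,X_m)$ has a fixed law $\mu_{0,m}=\otimes_{i=0}^m\mu_i(dx_i;x^{i-1})$. The sequences $X^{-1},Y^{-1}$ are empty. Measures are countably additive, logarithms are natural, and $0\cdot\infty=0$.

\subsection{Causal Rate Distortion Function}

\begin{definition}
A law $P$ of $(X^m,Y^m)$ is \emph{causal} if $P=\mu_{0,m}\otimes\overrightarrow q_{0,m}$, where
\[
\overrightarrow q_{0,m}(dy^m;x^m)=\otimes_{i=0}^m q_i(dy_i;y^{i-1},x^i)
\]
for some stochastic kernels $q_i$, called its \emph{factors}. Its \emph{output kernels} $\nu_i(dy_i;y^{i-1})$ are the conditional laws of $Y_i$ given $Y^{i-1}$. The set of causal laws is $\CL_m$.
\end{definition}

Let $\CL_{-1}$ be a single point. By Fubini's theorem, $\CL_m$ consists exactly of the laws
\begin{equation}\label{extend}
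P=P'\otimes\mu_m\otimes q_m,\qquad P'\in\CL_{m-1},
\end{equation}
with $q_m$ arbitrary. Here $P'$ is the law of $(X^{m-1},Y^{m-1})$.

\begin{lemma}\label{markov}
A law with source marginal $\mu_{0,n}$ is causal if and only if, for each $i$, the conditional law of $Y^i$ given $X^n$ depends only on $X^i$.
\end{lemma}
\begin{IEEEproof}
For a causal law, integrate out $y_n,\ldots,y_{i+1}$. Conversely, suppose $Y^i$ and $X^n$ are independent given $X^i$. Then the law of $Y_i$ given $(Y^{i-1},X^n)$ depends only on $(Y^{i-1},X^i)$, and can be taken as $q_i$.
\end{IEEEproof}

Write $\KL$ for relative entropy and $\MI(P)=\KL(P\|\mu_{0,m}\times P_{Y^m})$ for mutual information. Given Borel functions $\rho_i:\X_{0,i}\times\Y_{0,i}\to[0,\infty)$, put
\[
d=\sum_{i=0}^n\rho_i,\qquad \ell(P)=\frac{E_P\,d}{n+1}.
\]

\begin{definition}
The CRDF is
\[
\Rc(D)=\inf\Big\{\frac{\MI(P)}{n+1}:P\in\CL_n,\ \ell(P)\le D\Big\}.
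\]
A law attaining this infimum is \emph{optimal at $D$}. A number $s\le0$ is a \emph{Lagrange multiplier at $D$} if
\begin{equation}\label{lagrange}
\Rc(D)=\inf_{P\in\CL_n}\Big\{\frac{\MI(P)}{n+1}-s\big(\ell(P)-D\big)\Big\}.
\end{equation}
\end{definition}

Thus $s$ is the value attaining the supremum in the dual formula of \cite{sck}. We treat the CRDF only as an information quantity. The separate coding theorem of \cite{sck} is neither used nor asserted here.

\subsection{Relative Entropy}

We use the following standard facts on Polish spaces \cite[Lemma 1.4.3 and Theorem C.3.1]{de}. Relative entropy is nonnegative and vanishes only for equal measures. It is jointly convex and weakly lower semicontinuous. For kernels $K,L$, it obeys the chain rule
\[
\KL(\alpha\otimes K\|\beta\otimes L)=\KL(\alpha\|\beta)+E_\alpha\KL(K\|L).
\]

\begin{lemma}\label{entropy}
The following hold in $[0,\infty]$.
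\begin{itemize}
\item[1)] For $P$ as in (\ref{extend}) and any kernel $\nu(dy_m;y^{m-1})$,
\begin{equation}\label{freeze}
\MI(P)\le\MI(P')+E_P\KL(q_m\|\nu),
\end{equation}
with equality if $\nu$ is the output kernel $\nu_m$ of $P$.
\item[2)] Let $\alpha,\beta$ be probability measures, let $c$ be measurable with values in $[0,\infty]$, and put $Z=\int e^{-c}d\beta$. Let $\gamma=e^{-c}\beta/Z$, or $\gamma=\beta$ if $Z=0$. Then
\begin{equation}\label{gibbs}
\KL(\alpha\|\beta)+\int c\,d\alpha=-\log Z+\KL(\alpha\|\gamma).
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
1) Apply the chain rule in two ways to
\[
\KL\big(P\,\|\,\mu_{0,m}\times(P_{Y^{m-1}}\otimes\nu)\big).
\]
Splitting off $y_m$ and then $x_m$ gives the right side of (\ref{freeze}). Splitting off $x^m$ gives $\MI(P)+\KL(P_{Y^m}\|P_{Y^{m-1}}\otimes\nu)$.

2) Both sides are infinite unless $Z>0$ and $\alpha\ll\gamma$. In that case, integrate
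\[
\log\frac{d\alpha}{d\beta}+c=-\log Z+\log\frac{d\alpha}{d\gamma}
\]
against $\alpha$. The negative parts of both log-densities are $\alpha$-integrable, so the integrals may be separated.
\end{IEEEproof}

\section{EXISTENCE OF OPTIMAL CAUSAL RECONSTRUCTION}

Existence is proved under the condition of \cite[Section III]{sck}:
\begin{itemize}
\item[(C)] $\Y_{0,n}$ is compact and $d(x^n,\cdot)$ is continuous for each $x^n$.
\end{itemize}
Weak closedness of causal laws is known from causal optimal transport \cite{lassalle,bl}. We include the standard argument.

\begin{lemma}\label{compact}
Under (C), the set $\CL_n$ is convex and weakly compact, and $\MI$ and $\ell$ are convex and lower semicontinuous on it.
\end{lemma}
\begin{IEEEproof}
The set $\Pi$ of all laws with source marginal $\mu_{0,n}$ is closed and tight, hence compact.

Let $f(x^n,y^n)$ be bounded, Borel, and continuous in $y^n$. The map $x^n\mapsto f(x^n,\cdot)$ is measurable into the separable Banach space $C(\Y_{0,n})$. It can therefore be approximated in $L^1(\mu_{0,n};C(\Y_{0,n}))$ by simple functions, and hence by finite sums $\sum_j a_j(x^n)h_j(y^n)$ with $a_j,h_j$ bounded and continuous. The $L^1$ error bounds the error in $E_Pf$ for all $P\in\Pi$ at once. So $P\mapsto E_Pf$ is continuous on $\Pi$. Taking $f=\min(d,k)$ and letting $k\uparrow\infty$ shows that the affine function $\ell$ is lower semicontinuous.

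By Lemma~\ref{markov}, $P\in\Pi$ is causal exactly when
\[
E_P\big[\big(a(X^n)-E_{\mu_{0,n}}[a(X^n)|X^i]\big)h(Y^i)\big]=0
\]
for every $i$, bounded Borel $a$ and continuous $h$. These constraints are linear in $P$, and they are closed by the previous paragraph.

Finally, $P\mapsto(P,\mu_{0,n}\times P_{Y^n})$ is affine and continuous. So $\MI$ inherits both properties from $\KL$.
\end{IEEEproof}

\begin{theorem}\label{existence}
Suppose (C) holds and $\Rc(D)<\infty$. Then an optimal law at $D$ exists. If also $\Rc(D_0)<\infty$ for some $D_0<D$, and $E\,d(X^n,\bar y^n)<\infty$ for some $\bar y^n$, then a Lagrange multiplier at $D$ exists.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{compact}, $\MI$ attains its minimum on the nonempty compact set $\{P\in\CL_n:\ell(P)\le D\}$.

The function $\Rc$ is convex and nonincreasing. Under the additional hypotheses it is finite near $D$, so it has a supporting line there, of slope $s\le0$. If $s<0$, evaluating this line at $\ell(P)$ shows that the expression in braces in (\ref{lagrange}) is at least $\Rc(D)$; this is trivial when $\ell(P)=\infty$. An optimal law gives the reverse inequality. If $s=0$, then $D$ minimizes $\Rc$. The constant reconstruction $\bar y^n$ shows that this minimum is zero, so both sides of (\ref{lagrange}) vanish.
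\end{IEEEproof}

\section{OPTIMAL CAUSAL RECONSTRUCTION}

\subsection{Optimal Reconstruction}

Let $P^*$ denote an optimal law, with factors $q_i^*$ and output kernels $\nu_i^*$. Stationarity means that the terms of (\ref{kernel}) are the same functions of a state at all times.

\begin{assumption}\label{stationarity}
The alphabets $\Y_i$ coincide. There are states $U_i=\varphi_i(X^i,Y^{i-1})$ in a common measurable space, kernels $q,\nu$, and a measurable function $\rho$ with values in $[0,\infty)$, such that $P^*$-a.s., for all $i$,
\begin{align*}
q_i^*(\cdot\,;Y^{i-1},X^i)&=q(\cdot\,;U_i),\\
\nu_i^*(\cdot\,;Y^{i-1})&=\nu(\cdot\,;U_i),\\
\rho_i(X^i,(Y^{i-1},\cdot))&=\rho(U_i,\cdot).
\end{align*}
The law of each $U_i$ equals that of $U_n$ or, more generally, is absolutely continuous with respect to it.
\end{assumption}

For a Borel cost $c:\X_{0,m}\times\Y_{0,m}\to[0,\infty]$, write
\[
J_c(P)=\MI(P)+E_P\,c .
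\]

\begin{lemma}[Last letter]\label{last}
Let $P=P'\otimes\mu_m\otimes q_m$ minimize $J_c$ on $\CL_m$, with $J_c(P)<\infty$. Let $\nu_m$ be its last output kernel, and put
\[
Z=\int_{\Y_m}e^{-c}\,d\nu_m,\qquad c'=-\int_{\X_m}\log Z\,d\mu_m .
\]
Then $Z>0$ and $q_m=e^{-c}\nu_m/Z$, $P$-a.s. Moreover, $P'$ minimizes $J_{c'}$ on $\CL_{m-1}$, and $J_{c'}(P')=J_c(P)$.
\end{lemma}
\begin{IEEEproof}
Since $Z\le1$, the cost $c'$ is nonnegative. Let $\gamma=e^{-c}\nu_m/Z$, with $\gamma=\nu_m$ where $Z=0$. For any $Q=Q'\otimes\mu_m\otimes r$ in $\CL_m$, (\ref{freeze}) and (\ref{gibbs}) give
\[
J_c(Q)\le J_{c'}(Q')+E_Q\KL(r\|\gamma),
\]
with equality for $Q=P$. Hence, for every $Q'\in\CL_{m-1}$,
\begin{align*}
J_{c'}(P')+E_P\KL(q_m\|\gamma)&=J_c(P)\\
&\le J_c(Q'\otimes\mu_m\otimes\gamma)\\
&\le J_{c'}(Q').
\end{align*}
The first line shows that $J_{c'}(P')<\infty$, so $Z>0$ a.s. The choice $Q'=P'$ gives $E_P\KL(q_m\|\gamma)=0$, that is, $q_m=\gamma$ a.s. The display now reads $J_{c'}(P')=J_c(P)\le J_{c'}(Q')$.
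\end{IEEEproof}

\begin{theorem}\label{main}
Suppose $\Rc(D)<\infty$ and $s$ is a Lagrange multiplier at $D$. Let $P^*$ be optimal at $D$; such a law exists under (C).
\begin{itemize}
\item[1)] $P^*$ attains the infimum in (\ref{lagrange}). If $\Rc(D)>0$, then $s<0$ and $\ell(P^*)=D$.
\item[2)] If $P^*$ satisfies Assumption~\ref{stationarity}, its kernel is given by (\ref{kernel}) for $\mu_{0,n}$-almost all $x^n$, and
\begin{multline}\label{value}
\Rc(D)=sD\\
-\frac1{n+1}\sum_{i=0}^n\int\log Z_i\;d(\mu_{0,i}\otimes\overrightarrow q^*_{0,i-1}).
\end{multline}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
1) Substituting $P^*$ in (\ref{lagrange}) gives
\[
\Rc(D)\le\Rc(D)-s(\ell(P^*)-D)\le\Rc(D),
\]
because $s\le0$ and $\ell(P^*)\le D$. So $P^*$ attains the infimum, and $s(\ell(P^*)-D)=0$. If $s=0$, a constant reconstruction in (\ref{lagrange}) gives $\Rc(D)=0$. This proves 1). It also shows that $P^*$ minimizes $J_{-sd}$, with
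\begin{equation}\label{RJ}
\Rc(D)=sD+\frac{J_{-sd}(P^*)}{n+1}.
\end{equation}

2) Apply Lemma~\ref{last} with $c=-sd$. The terms $\rho_0,\ldots,\rho_{n-1}$ do not involve $y_n$ and cancel in the normalization. Thus
\begin{equation}\label{lastfactor}
q_n^*=e^{s\rho_n}\nu_n^*/Z_n\qquad P^*\text{-a.s.}
\end{equation}
Under Assumption~\ref{stationarity}, this says that
\[
q(dy;u)=\frac{e^{s\rho(u,y)}\nu(dy;u)}{\int e^{s\rho(u,y')}\nu(dy';u)}
\]
outside a measurable set of states that is null for $U_n$, and hence for every $U_i$. Therefore $q_i^*=e^{s\rho_i}\nu_i^*/Z_i$ a.s.\ for all $i$. Substituting these factors successively in (\ref{extend}) gives (\ref{kernel}).

The equality case of (\ref{freeze}), followed by (\ref{gibbs}) with $\alpha=\gamma=q_i^*$, now yields
\begin{align*}
J_{-sd}(P^*)&=\sum_{i=0}^nE_{P^*}\big[\KL(q_i^*\|\nu_i^*)-s\rho_i\big]\\
&=-\sum_{i=0}^nE_{P^*}\log Z_i .
\end{align*}
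Since $(X^i,Y^{i-1})$ has law $\mu_{0,i}\otimes\overrightarrow q^*_{0,i-1}$, equation (\ref{RJ}) becomes (\ref{value}).
\end{IEEEproof}

\subsection{Nonstationary Reconstruction}

Repeating Lemma~\ref{last} gives the recursion of \cite{sck2,sccl}. Put $g_n=0$ and, for $i=n,\ldots,0$, define
\begin{align*}
W_i(x^i,y^{i-1})&=\int_{\Y_i}e^{s\rho_i-g_i}\,\nu_i^*(dy_i;y^{i-1}),\\
g_{i-1}(x^{i-1},y^{i-1})&=-\int_{\X_i}\log W_i\;\mu_i(dx_i;x^{i-1}).
\end{align*}
These take values in $[0,1]$ and $[0,\infty]$, respectively, and $g_{-1}$ is a constant.

\begin{theorem}\label{general}
Suppose $\Rc(D)<\infty$, $s$ is a Lagrange multiplier at $D$, and $P^*$ is optimal at $D$. Then $P^*$-a.s., for all $i$, we have $W_i>0$ and
\begin{equation}\label{nonstat}
q_i^*=e^{s\rho_i-g_i}\nu_i^*/W_i .
\end{equation}
Moreover, $\Rc(D)=sD+g_{-1}/(n+1)$. Formula (\ref{kernel}) holds if and only if, $P^*$-a.s., each function $g_i(X^i,(Y^{i-1},\cdot))$ is constant $\nu_i^*(\cdot\,;Y^{i-1})$-almost everywhere. In that case (\ref{value}) holds too.
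\end{theorem}
\begin{IEEEproof}
Let $c_i=g_i-s\sum_{j\le i}\rho_j$. The law $P^*$ minimizes $J_{c_n}$, and the operation $c\mapsto c'$ of Lemma~\ref{last} sends $c_i$ to $c_{i-1}$. Applying the lemma for $m=n,\ldots,0$ gives (\ref{nonstat}) and $J_{-sd}(P^*)=g_{-1}$. The value follows from (\ref{RJ}).

The tilts in (\ref{kernel}) and (\ref{nonstat}) agree exactly when $e^{-g_i}$ is $\nu_i^*$-a.e.\ constant in $y_i$. The derivation of (\ref{value}) used only the form (\ref{kernel}) of the factors.
\end{IEEEproof}

\subsection{The Stationarity Assumption}\label{sec:stat}

The factor $q_0^*$ depends only on $x_0$. So if the factors are literally identical, they are memoryless, and in the same way identical distortions are single-letter. In this case the condition on the output kernels in Assumption~\ref{stationarity} follows from optimality.

\begin{proposition}\label{identical}
In the setting of Theorem~\ref{main}, suppose (C) holds and the source is stationary. Suppose also that $\rho_i=\rho(x_i,y_i)$ and $q_i^*=q(dy_i;x_i)$ for all $i$. Then Assumption~\ref{stationarity} holds with $U_i=X_i$.
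\end{proposition}
\begin{IEEEproof}
Let $\pi=\mu_{0,n}\times P^*_{Y^n}$. We show below that $\pi\ll P^*$. By (\ref{lastfactor}), which does not use stationarity, $\nu_n^*(\cdot\,;Y^{n-1})$ equals the normalization of $e^{-s\rho(X_n,\cdot)}q(\cdot\,;X_n)$. This holds $P^*$-a.s., and hence $\pi$-a.s. Under $\pi$ these two random measures are independent, so they equal a fixed measure $\nu$. Thus $Y_n$ has law $\nu$ and is independent of $Y^{n-1}$. The sequence $Y^n$ is stationary, being a memoryless image of the source. So $\nu_i^*=\nu$ for all $i$, as required.

For bounded $\rho$, the relation $\pi\ll P^*$ is immediate from (\ref{nonstat}), since all $g_i$ are bounded. In general, suppose $P^*(A)=0<\pi(A)$. Put $b(x)=\max_y\rho(x,y)$, which is finite by (C). After shrinking $A$, we may assume that $\max_i b(x_i)\le M$ on $A$, for some finite $M$.

Take $(X^n,Y^n)\sim P^*$ and, independently, $\tilde Y^n\sim P^*_{Y^n}$. Let $\tau$ be the first $i$ with $b(X_i)>M$, or $n+1$ if there is none. Reconstruct by $\tilde Y_i$ for $i<\tau$ and by $Y_i$ for $i\ge\tau$. The resulting law $Q$ is causal by Lemma~\ref{markov} and agrees with $\pi$ on $A$. Also $\ell(Q)\le M+D$. Since the reconstruction is a function of $(Y^n,\tilde Y^n,\tau)$, we have $\MI(Q)\le\MI(P^*)+\log(n+2)$.

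Let $P_\epsilon=(1-\epsilon)P^*+\epsilon Q$, and split the integral defining $\MI(P_\epsilon)$ over $A$ and its complement. The set $A$ has mass $\epsilon\pi(A)$, and on it the density of $P_\epsilon$ with respect to the product of its marginals is at most $\epsilon/(1-\epsilon)$. The complement contributes at most $(1-\epsilon)\MI(P^*)+O(\epsilon)$, by convexity of $(u,v)\mapsto u\log(u/v)$. Therefore
\[
J_{-sd}(P_\epsilon)\le J_{-sd}(P^*)+\pi(A)\,\epsilon\log\epsilon+O(\epsilon).
\]
For small $\epsilon$, this contradicts the minimality of $P^*$.
\end{IEEEproof}

The first example shows that (\ref{kernel}) cannot be obtained merely by restricting the minimization to stationary kernels or to stationary ergodic pairs.

\begin{example}
Let the source consist of independent fair bits, with binary reconstruction and $n\ge1$. Take $\rho_0=0$, $\rho_i=\mathbf 1\{x_{i-1}\ne y_{i-1}\}$ for $i\ge1$, and $0<D<n/(2n+2)$. A memoryless binary symmetric channel with crossover probability $D$ is feasible, and makes the pairs $(X_i,Y_i)$ i.i.d. But $\rho_i$ does not involve $y_i$. So every kernel of the form (\ref{kernel}) makes $Y^n$ independent of $X^n$, and has distortion $n/(2n+2)>D$.
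\end{example}

The second example has a stationary ergodic source and single-letter distortion.

\begin{example}
Let $X_0,X_1$ be two steps of the stationary binary symmetric Markov chain with crossover probability $p\in(0,\frac12)$. Take Hamming distortion and $0<D<p/4$. Write $h$ for binary entropy and $a*p=p+(1-2p)a$.

For $0<a<\frac12$ and $0<b<a*p$, the usual binary test channels define a causal law $P_{a,b}$. Under it, $Y_1$ is drawn from $(X_1,Y_0)$, and
\[
P(X_0\ne Y_0|Y_0)=a,\qquad P(X_1\ne Y_1|Y^1)=b.
\]
Its distortion is $(a+b)/2$, and
\[
\MI(P_{a,b})=\log2-h(a)+h(a*p)-h(b).
\]

Suppose an optimum has the form (\ref{kernel}) for some $s\le0$. Feasibility forces $s<0$. Whenever $\nu_i^*(\cdot\,;y^{i-1})$ charges both letters, Bayes' rule gives
\[
P(x_i|y^i)=\lambda(x_i,y^{i-1})e^{s\mathbf 1\{x_i\ne y_i\}}
\]
for some $\lambda$. Normalizing for both values of $y_i$ shows that the conditional error probability is $\delta=e^s/(1+e^s)$.

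Now $\nu_0^*$ charges both letters, since otherwise the distortion is at least $1/4$. It follows that $Y_0$ is fair. Each $\nu_1^*(\cdot\,;y_0)$ also charges both letters, since otherwise the distortion is at least $p/4$. So the optimum is $P_{\delta,\delta}$. However, $P_{\delta-t,\delta+t}$ has the same distortion, and
\[
\frac{d}{dt}\MI(P_{\delta-t,\delta+t})\Big|_{t=0}=-(1-2p)h'(\delta*p)<0.
\]
Hence no optimum has the form (\ref{kernel}).
\end{example}

\section{CONCLUSION}

At finite rate, and given a Lagrange multiplier, one comparison shows that the last factor of an optimal causal kernel is an exponential tilt. For a stationary optimum this determines every factor and the value of the CRDF. For a general optimum, the same comparison leaves a problem of the same kind with one letter fewer, which yields the backward recursion.

\begin{thebibliography}{99}

\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.

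\bibitem{csiszar} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{gp} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol.~9, no.~3, pp.~184--191, 1973.

\bibitem{tatikonda} S. C. Tatikonda, Ph.D. dissertation, Massachusetts Institute of Technology, 2000.

\bibitem{sck} P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris, ``Causal rate distortion function on abstract alphabets: Optimal reconstruction and properties,'' arXiv:1202.0895, 2012.

\bibitem{sccl} P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka, ``Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss-Markov processes,'' arXiv:1603.04172.

\bibitem{csa} C. D. Charalambous, P. A. Stavrou, and N. U. Ahmed, ``Nonanticipative rate distortion function and relations to filtering theory,'' arXiv:1210.1266.

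\bibitem{sck2} P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris, ``Optimal nonstationary reproduction distribution for nonanticipative RDF on abstract alphabets,'' arXiv:1301.6522, 2013.

\bibitem{ssm} J. Steiner, C. Stewart, and F. Mat\v{e}jka, ``Rational inattention dynamics: Inertia and delay in decision-making,'' \emph{Econometrica}, vol.~85, no.~2, pp.~521--553, 2017.

\bibitem{tss} T. Tanaka, H. Sandberg, and M. Skoglund, ``Transfer-entropy-regularized Markov decision processes,'' arXiv:1708.09096.

\bibitem{ep} S. Eckstein and G. Pammer, ``Computational methods for adapted optimal transport,'' arXiv:2203.05005.

\bibitem{de} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. New York: Wiley, 1997.

\bibitem{lassalle} R. Lassalle, ``Causal transference plans and their Monge-Kantorovich problems,'' arXiv:1303.6925.

\bibitem{bl} M. Beiglb\"ock and D. Lacker, ``Denseness of adapted processes among causal couplings,'' arXiv:1805.03185.

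\end{thebibliography}

\end{document}
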